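# The Exact Depth Gap for Datalog over the Free Absorptive Semiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how shallow the provenance circuits of an unbounded Datalog program can be over the free absorptive semiring, that is, when one circuit must be correct for all absorptive semirings. Bounded programs have depth $O(\log m)$ on inputs with $m$ facts, and Fan, Koutris and Roy asked whether any program has optimal depth strictly between $\log m$ and $\log^2 m$. Over this semiring, we prove that every unbounded program with safe rules needs depth $\Omega(h(m)\log m)$, and we construct an unbounded program with polynomial-size circuits of depth $O(h(m)\log m)$. The function $h$ is defined through bad sequences of trees. It tends to infinity, but up to a constant factor no faster than the inverse of Goodstein's function. As a consequence, the statement that only bounded programs have polynomial-size formulas over this semiring is true, but is not provable in Peano arithmetic.

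## 1 Introduction

This paper concerns the cost that recursion adds to representations of provenance. The provenance of a Datalog fact is a polynomial with one monomial for each proof tree [11]. Over absorptive semirings, it always has a circuit of polynomial size [7]. The depth of the circuit governs both its parallel evaluation time and the size of an equivalent formula.

Fan, Koutris and Roy [9] studied this depth as a function of the number $m$ of input facts. They showed that *bounded* programs, whose evaluation ends after a constant number of rounds, have depth $O(\log m)$. For several classes of programs, they showed that unboundedness forces depth $\Omega(\log^2 m)$. Their main open problem is whether intermediate depths exist. They also ask whether an unbounded program can have logarithmic depth. Both problems are cases of one question:

> *What is the least circuit depth of an unbounded Datalog program?*

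We answer it for the free absorptive semiring $\mathbb A$, called $\mathrm{Sorp}(X)$ in [7]. A circuit is correct over $\mathbb A$ exactly when it is correct over every absorptive semiring. This is the requirement when provenance is stored first and interpreted later, and the general circuit constructions of [7, 9] meet it.

The answer involves a function $h$ that we now describe. Let $H(d)$ be the length of the longest sequence of rooted trees of height at most $d$ in which no tree embeds in a later one, and the size of the $i$-th tree is at most a tower of $d+i$ twos. Then $h$ is the inverse of $H$. The function $H$ eventually exceeds every computable function that Peano arithmetic (PA) proves total.

***Our Contributions.*** All results are over $\mathbb A$, for programs with safe rules.

- We construct (Section 5) an unbounded program with circuits of polynomial size and depth $O(h(m)\log m)$.
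- We prove (Section 6) that every unbounded program needs depth $\Omega(h(m)\log m)$. The least depth is therefore $\Theta(h(m)\log m)$, and the dichotomy between $\log m$ and $\log^2 m$ fails.
- We show (Section 6.3) that a range of other slow rates occur exactly. One is $\Theta(\alpha(m)\log m)$, where $\alpha$ is the inverse Ackermann function.
- We deduce (Section 6.3) that the formula-size dichotomy of [9] extends to all programs over $\mathbb A$, and that PA cannot prove this extension.

The choice of semiring matters. We prove no lower bound over the Boolean or the tropical semiring, and our program is in fact bounded over the Boolean one.

Section 2 fixes notation. Sections 3 and 4 collect the facts about $H$ and about boundedness that the main proofs use.

## 2 Preliminaries

Logarithms are binary, and hidden constants may depend on the program. We write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$.

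### 2.1 Datalog

We use the terminology of [9]. A program $\Pi$ has input predicates (EDBs), derived predicates (IDBs), and a target IDB. Rules are *safe*: the body is nonempty and contains every head variable. Let $\rho\ge1$ bound the arities. An input $I$ is a finite set of EDB facts.

A *proof tree* has EDB facts at its leaves and a grounded rule at each internal node. We treat EDB facts as variables, so the multiset of leaves is a monomial. By safety, every value in a proof tree occurs in a leaf or is a constant of $\Pi$. All maps on values are required to fix these constants, so they send proof trees to proof trees.

An *expansion* of an IDB atom is a conjunctive query (CQ) obtained by unfolding rules, with fresh variables, until only EDB atoms remain.

### 2.2 Semirings and Provenance Polynomials

A commutative semiring is *absorptive* if $\mathbf 1\oplus x=\mathbf 1$ for all $x$. The elements of $\mathbb A$ are the finite sets of monomials, over countably many variables, in which no monomial divides another. One adds and multiplies them as polynomials, and then discards coefficients and all monomials that are not minimal under divisibility. Two polynomials are equivalent over $\mathbb A$ if and only if they have the same minimal monomials. They are then equivalent over every absorptive semiring.

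The provenance polynomial $p^I_\Pi(\tau)$ of a target fact $\tau$ is the sum of the monomials of its proof trees over $I$. It suffices to sum over the finitely many trees that repeat no fact along a branch [9].

Round $k$ of naive evaluation sums the proof trees of height at most $k$. The program is *bounded* over a semiring if, for some $k$, this sum is equivalent to $p^I_\Pi(\tau)$ for all $I$ and $\tau$.

### 2.3 Circuits and Formulas

A circuit has $\oplus$- and $\otimes$-gates of fan-in two. Its inputs are facts and the constants $\mathbf 0,\mathbf 1$. A formula is a tree-shaped circuit. A *parse tree* of a formula starts at the output, keeps one child of each $\oplus$-gate and both children of each $\otimes$-gate, and has no leaf $\mathbf 0$. The formula *produces* the monomials of its parse trees and computes their sum.

Let $D_\Pi(m)$ be the least depth of a circuit for $p^I_\Pi(\tau)$ over $\mathbb A$, maximized over all $\tau$ and all $I$ with $|I|\le m$. Define $S_\Pi(m)$ likewise for formula size.

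A circuit of depth $\Delta$ unfolds into a formula with at most $2^\Delta$ leaves. Conversely, a formula of size $S$ over a commutative semiring has an equivalent formula of depth $O(\log S)$ [4]. Thus $S_\Pi$ is polynomially bounded exactly when $D_\Pi(m)=O(\log m)$.

### 2.4 Trees

From now on, a *tree* is finite, rooted and unordered, with edge labels from a finite set. It is *unlabeled* if all labels are $0$. We write $|t|$ for the number of nodes, and we measure height in edges.

We write $t\sqsubseteq t'$ if some injective map from $t$ to $t'$ preserves the root, the parent relation and the labels. A sequence is *bad* if $t_i\not\sqsubseteq t_j$ for all $i<j$. It is an *antichain* if this holds for all $i\ne j$.

**Definition 2.1.** For $d\ge1$, a *$d$-sequence* is a nonempty bad sequence $t_1,\dots,t_r$ of unlabeled trees of height at most $d$ with $|t_i|\le\mathrm{tow}(d+i)$. Let $H(d)$ be the greatest length of a $d$-sequence, and let
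$$h(m)=\min\{d\ge1: H(d)\ge m\}.$$

## 3 Known Bounds on Bad Sequences of Trees

The facts in this section follow from standard arguments. We give proofs for our particular definition.

**Proposition 3.1.** *The function $H$ is finite-valued and nondecreasing, and*
$$H(d+2)\ge \mathrm{tow}(d+H(d)+3).$$
*Hence $h$ is well defined, nondecreasing and unbounded.*

*Proof.* By Higman's lemma [12] and induction on $d$, trees of height at most $d$ admit no infinite bad sequence. A $d$-sequence has finitely many one-step extensions, so König's lemma shows that $H(d)$ is finite. Every $d$-sequence is also a $(d+1)$-sequence.

Take a longest $d$-sequence and hang each tree below a path of two edges. Append stars with $M,M-1,\dots,1$ nodes, where $M=\mathrm{tow}(d+H(d)+3)$. A tree of height at least two embeds in no star, so the result is a $(d+2)$-sequence. ∎

The Goodstein sequence of $d$ starts with $x_1=d$. To obtain $x_{i+1}$, write $x_i$ in hereditary base $i+1$, change the base to $i+2$, and subtract one. Let $G(d)$ be the first $i$ with $x_i=0$.

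**Theorem 3.2 (Kirby and Paris [14], Cichon [6]).** *The function $G$ is total, and it eventually exceeds every computable function that is provably total in PA.*

**Proposition 3.3.** *$H(2d)\ge G(d)$ for all $d\ge1$.*

*Proof.* Write $x=b^{e_1}+\dots+b^{e_r}$, with each exponent repeated fewer than $b$ times. Let $t_b(x)$ be a root with subtrees $t_b(e_1),\dots,t_b(e_r)$. By induction, $|t_b(x)|\le x+1$. Moreover, $t_b(x)$ has height at most $j$ exactly when $x<N_j$, where $N_0=1$ and $N_{j+1}=b^{N_j}$.

Consider the trees $t_{i+1}(x_i)$. The first has height at most $d$. Changing the base preserves the tree, and subtracting one preserves the height bound. For $b=i+1$, the inequality $M^M\le2^{2^M}$ gives $N_j\le\mathrm{tow}(2j+i)$. So the $i$-th tree has at most $\mathrm{tow}(2d+i)$ nodes.

Let $o(t)$ be the natural sum of the ordinals $\omega^{o(t')}$ over the subtrees $t'$ at the root of $t$. This ordinal is monotone under $\sqsubseteq$. It decreases strictly along the sequence, as in the usual proof of Goodstein's theorem. Hence the sequence is bad. ∎

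## 4 Boundedness over the Free Absorptive Semiring

In this section we describe boundedness through absorption between proof trees, and show that a failure of absorption has a witness of controlled size.

A *pattern* $C=(\nu,\tau)$ consists of the monomial $\nu$ and the root $\tau$ of a proof tree of a target fact. Its size $|C|$ is the degree of $\nu$. The values in $\tau$ and the constants of $\Pi$ are its *pinned* elements. The other values in $\nu$ are its *free* elements.

We say that $B=(\nu',\tau')$ *absorbs* $C$, written $B\preceq C$, if there is a map $f$ on values such that $f(\tau')=\tau$ and $f(\nu')$ divides $\nu$. Divisibility counts multiplicities. The relation is transitive and implies $|B|\le|C|$. If the sizes are equal, then $f$ is onto the elements of $C$.

A pattern $C$ is *minimal* if every pattern that absorbs it has the same size and the same number of elements as $C$. Every pattern is absorbed by a minimal one: among its absorbers of least size, take one with the most elements.

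**Proposition 4.1.** *A program is bounded over $\mathbb A$ if and only if finitely many of its patterns together absorb all its patterns.*

*Proof.* Given such a finite set, let $k$ bound the heights of proof trees for its members. The monomial of any proof tree is divisible by the monomial of an image of one of these trees, with the same root. So height $k$ suffices.

Conversely, suppose that height $k$ suffices. Apply this to the input formed by the facts of a pattern $C$. Then $C$ is absorbed by the pattern of a proof tree of height at most $k$. Up to renaming, there are finitely many such trees. ∎

The next lemma is a pumping argument of the kind used for containment of Datalog in unions of CQs [5].

**Lemma 4.2.** *Let $j$ be sufficiently large, depending on $\Pi$, and let $\mathcal B$ be a set of patterns of size at most $s=\mathrm{tow}(j)$. If some pattern is absorbed by no member of $\mathcal B$, then there is such a pattern of size at most $\mathrm{tow}(j+4)$.*

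*Proof.* Take a proof tree with the fewest nodes whose pattern $C$ is not absorbed. Let $u$ be an internal node, labeled by a fact $\beta$. The *type* of $u$ is the set of pairs $(\nu,\beta)$, each taken up to injective renaming, where $\nu$ is a sub-multiset of the leaves below $u$ of size at most $s$. There are $2^{2^{O(s\log s)}}$ types.

Suppose that $u$ has a proper descendant $u'$ of the same type. Rename the subtree at $u'$ injectively, so that its root becomes $\beta$ and all its other non-constant values are fresh. Substitute it for the subtree at $u$. The new proof tree is smaller, so some $B\in\mathcal B$ absorbs its pattern, through a map $f$.

Let $\nu$ be the part of the image of $B$ that lies in the new subtree. Since the types agree, some map $g$ that fixes the values of $\beta$ sends $\nu$ to a sub-multiset of the original leaves below $u$. Only fresh values need to move, so we may take $g$ to be the identity on all old values. Then $g\circ f$ witnesses $B\preceq C$, a contradiction.

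Thus no branch repeats a type. The number of leaves is at most exponential in the number of types, which is at most $\mathrm{tow}(j+4)$ for large $j$. ∎

## 5 Upper Bounds for an Unbounded Program

The goal of this section is the following theorem.

**Theorem 5.1.** *There is a program $\Pi^*$ that is unbounded over $\mathbb A$ and whose provenance polynomials have circuits over $\mathbb A$ of size $m^{O(1)}$ and depth $O(h(m)\log m)$.*

We first build an infinite antichain of very shallow trees. We then give a program that simulates a machine printing this antichain, and that uses earlier trees of the same antichain to store the machine's counters.

### 5.1 A Shallow Antichain

A tree is described by a balanced word over brackets $\langle_\ell$ and $\rangle$, with one pair of brackets for each edge labeled $\ell$. Let $a_1,a_2,\dots$ be trees with at least one edge each. We call the sequence *printable* if a deterministic Turing machine writes $w_1\#w_2\#\cdots$ on a write-only tape, where $w_n$ describes $a_n$, and has used $O(\log(n+1))$ work cells when it writes the $n$-th $\#$.

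**Proposition 5.2.** *There is a printable antichain in which $a_n$ has height at most $h(\lfloor\log n\rfloor+1)+4$.*

*Proof.* Searching for a longest $d$-sequence before printing would take too much space. Instead we list all $d$-sequences, and encode each as one tree.

*Listing.* We list pairs $(d,\sigma)$, where $\sigma$ is a $d$-sequence. Start with the lexicographically first $1$-sequence of length one. The successor of $(d,\sigma)$ uses the first of the following that exists:

1. the next $d$-sequence of length $|\sigma|$;
2. the first $d$-sequence of length $|\sigma|+1$;
3. the first $(d+1)$-sequence of length one, with $d$ increased by one.

The list is infinite and has no repetitions. Its $i$-th pair satisfies $d+|\sigma|\le i+1$. Exhaustive search finds this pair in space polynomial in $\mathrm{tow}(i+1)$.

*Encoding.* Let $\underline{x}$ be the unlabeled star with $x$ edges. Let $[t^1,\dots,t^r]$, for $r\le4$, be a root joined to each $t^j$ by an edge labeled $j$. A set of trees denotes a root joined to its members by edges labeled $0$. Let $\pi_d$ be a path of $d$ edges labeled $0$ followed by one edge labeled $*$. For $\sigma=(t_1,\dots,t_r)$, put $t_0=\pi_0$ and
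$$e(d,\sigma)=\Big[\pi_d,\ t_r,\ \big\{\,[\,t_{p-1},\ \underline p,\ t_p,\ \underline{\mathrm{tow}(d+p)-|t_p|}\,] : 1\le p\le r\big\}\Big].$$
Because of the label $*$, the sequence $t_0,t_1,\dots,t_r$ is also bad.

Suppose that $e(d,\sigma)\sqsubseteq e(d',\sigma')$, where $\sigma'=(t'_1,\dots,t'_{r'})$. The first components give $d=d'$. We show by induction on $p\le r$ that $t_p=t'_p$, which is clear for $p=0$.

Entry $p$ of the first set embeds in some entry $p'$ of the second. This gives $p\le p'$ and $t'_{p-1}=t_{p-1}\sqsubseteq t'_{p'-1}$, so badness forces $p'=p$. The last two components of the entry then give $t_p\sqsubseteq t'_p$ and $|t_p|\ge|t'_p|$. Hence $t_p=t'_p$.

So $\sigma$ is a prefix of $\sigma'$. The second components of the codes give $t'_r=t_r\sqsubseteq t'_{r'}$, and hence $r=r'$. The codes $e_1,e_2,\dots$ of the listed pairs therefore form an antichain.

*Padding.* Let $\ell_i=\mathrm{tow}(i+3)$, and let $x_p$ denote bit $p$ of $x$. Block $i$ of our sequence consists of the trees
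$$\Big[e_i,\ \big\{\,[\,\underline p,\ \underline{\ell_i-p},\ \underline{1+x_p},\ \underline{2-x_p}\,]:0\le p<\ell_i\big\}\Big],\qquad x=0,\dots,2^{\ell_i}-1 .$$
An embedding between two such trees forces the same $i$. It then sends entry $p$ to entry $p$, and so forces the same $x$. The concatenation of the blocks is thus an antichain.

Storing $x$ without leading zeros, we can print this tree in space $O(\mathrm{tow}(i+2)+\log(x+1))$. Its index $n$ exceeds $x$. For $i\ge2$ it also exceeds $2^{\ell_{i-1}}=2^{\mathrm{tow}(i+2)}$. The sequence is therefore printable.

*Height.* If the $i$-th pair is $(d,\sigma)$, the trees of block $i$ have height at most $d+4$. If $d\ge2$, then $(d-1)$-sequences of every possible length were listed earlier, so $H(d-1)<i$. Hence $d\le h(i)$. Finally, $i\le\lfloor\log n\rfloor+1$. ∎

### 5.2 From Antichains to Programs

Fix any printable antichain $a_1,a_2,\dots$. We use five relations on the natural numbers:
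$$\mathit{Zero}=\{(0,0)\},\quad \mathit{Keep}=\{(c,c):c\ge1\},\quad \mathit{Inc}=\{(c,c+1)\},$$
$$\mathit{Dec}=\{(c+1,c)\},\quad \mathit{Less}=\{(c,c'):c<c'\}.$$

A *counter machine* has finitely many states, an initial state $q_0$, and $k\ge1$ counters that start at zero. A transition $(p,\gamma,o_1,\dots,o_k,q)$ leads from state $p$ to state $q$ and prints $\gamma$, which is a symbol or the empty word $\varepsilon$. It changes counter $j$ according to $o_j$, which is one of the first four relations. The machine is *deterministic* if at most one transition applies in each configuration.

**Lemma 5.3.** *Some deterministic counter machine prints $w_1\#w_2\#\cdots$ and keeps all counters strictly below $\sqrt n$ through the step $\theta_n$ that prints the $n$-th $\#$. Moreover, $\theta_n$ is polynomially bounded.*

*Proof.* Distribute the work cells of the Turing machine cyclically over a constant number of tracks. Store each track as two stacks, and each stack as a number with the blank as digit zero. Pushing and popping are multiplication and division by a constant, done with an auxiliary counter.

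With enough tracks, all counters are at most $Rn^{1/3}$ through the $n$-th $\#$, for some integer constant $R$. Now store only the quotient of each counter by $R+1$, and keep the remainder in the state. This gives the bound on the counters.

No configuration repeats between consecutive symbols $\#$, since the machine would then never print another. This bounds $\theta_n$. ∎

***The program.*** The EDBs are a unary predicate $Z$ and binary predicates $\mathit{Link}$ and $E_\ell$, one for each label $\ell$. A bold argument $\mathbf u=(p,\bar u)$ stands for a state and $k$ variables. The state is part of the predicate name, and a rule is included for every choice of its unspecified states.

Each transition $(p,\gamma,o_1,\dots,o_k,q)$ contributes the rule
$$P_\gamma((p,\bar u),(q,\bar v))\ \text{:-}\ \bigwedge_{j=1}^k \big(\mathit{Link}(u_j,z_j)\wedge o_j(z_j,v_j)\big).\tag{1}$$
Here $o_j$ is an IDB named after the corresponding relation. We refer to these occurrences of $o_j$ as *calls*.

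The next rules read a balanced word and draw its tree below each of $x_1,\dots,x_r$, for $r\in\{0,1,2\}$. We abbreviate $\bigwedge_{i\le r}E_\ell(x_i,y_i)$ by $E_\ell(\bar x,\bar y)$.
$$\begin{aligned}
P_\gamma(\mathbf u,\mathbf w)&\ \text{:-}\ P_\varepsilon(\mathbf u,\mathbf v)\wedge P_\gamma(\mathbf v,\mathbf w)\\
F_r(\bar x,\mathbf u,\mathbf w)&\ \text{:-}\ E_\ell(\bar x,\bar y)\wedge P_{\langle_\ell}(\mathbf u,\mathbf v)\wedge P_{\rangle}(\mathbf v,\mathbf w)\\
F_r(\bar x,\mathbf u,\mathbf w)&\ \text{:-}\ E_\ell(\bar x,\bar y)\wedge P_{\langle_\ell}(\mathbf u,\mathbf v)\wedge F_r(\bar y,\mathbf v,\mathbf v')\wedge P_{\rangle}(\mathbf v',\mathbf w)\\
F_r(\bar x,\mathbf u,\mathbf w)&\ \text{:-}\ F_r(\bar x,\mathbf u,\mathbf v)\wedge F_r(\bar x,\mathbf v,\mathbf w)\\
\mathit{Tree}_r(\bar x,\mathbf u,\mathbf w)&\ \text{:-}\ F_r(\bar x,\mathbf u,\mathbf v)\wedge P_\#(\mathbf v,\mathbf w)
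\end{aligned}$$

Three predicates read a list of words from the initial state. $\mathit{Skip}$ draws none of them, $\mathit{Last}$ draws the last, and $\mathit{Any}$ draws an arbitrary one. The atom $Z(x)$ plays the role of word number zero.
$$\begin{aligned}
\mathit{Skip}((q_0,\bar u))&\ \text{:-}\ \textstyle\bigwedge_j Z(u_j)
&\mathit{Skip}(\mathbf v)&\ \text{:-}\ \mathit{Skip}(\mathbf u)\wedge \mathit{Tree}_0(\mathbf u,\mathbf v)\\
\mathit{Last}(x,(q_0,\bar u))&\ \text{:-}\ Z(x)\wedge\textstyle\bigwedge_j Z(u_j)
&\mathit{Last}(x,\mathbf v)&\ \text{:-}\ \mathit{Skip}(\mathbf u)\wedge \mathit{Tree}_1(x,\mathbf u,\mathbf v)\\
\mathit{Any}(x,\mathbf u)&\ \text{:-}\ \mathit{Last}(x,\mathbf u)
&\mathit{Any}(x,\mathbf v)&\ \text{:-}\ \mathit{Any}(x,\mathbf u)\wedge \mathit{Tree}_0(\mathbf u,\mathbf v)
\end{aligned}$$

The remaining rules define the five relations and the nullary target $\mathit{Goal}$.
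$$\begin{aligned}
\mathit{Zero}(x,y)&\ \text{:-}\ Z(x)\wedge Z(y)\\
\mathit{Keep}(x,y)&\ \text{:-}\ \mathit{Skip}(\mathbf u)\wedge \mathit{Tree}_2(x,y,\mathbf u,\mathbf v)\\
\mathit{Inc}(x,y)&\ \text{:-}\ \mathit{Last}(x,\mathbf u)\wedge \mathit{Tree}_1(y,\mathbf u,\mathbf v)\\
\mathit{Dec}(x,y)&\ \text{:-}\ \mathit{Inc}(y,x)\\
\mathit{Less}(x,y)&\ \text{:-}\ \mathit{Any}(x,\mathbf u)\wedge \mathit{Tree}_1(y,\mathbf u,\mathbf v)\\
\mathit{Goal}&\ \text{:-}\ \mathit{Link}(x,y)\wedge \mathit{Less}(x,y)\\
\mathit{Goal}&\ \text{:-}\ \mathit{Link}(y,x)\wedge \mathit{Less}(x,y)
\end{aligned}$$

All rules are safe. Rule (1) does not check that $u_j$ and $z_j$ carry the same tree, so the simulation can make mistakes. However, a mistake is a link between two different trees, which is exactly what $\mathit{Goal}$ asks for. We show next that a derivation with a mistake is therefore absorbed by one without.

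***The expansions.*** For $c\ge1$, let $a_c(x)$ be the CQ that describes $a_c$ by $E_\ell$-atoms directed away from the root $x$. Let $a_0(x)=Z(x)$, and put
$$L_{c,c'}=a_c(x)\wedge \mathit{Link}(x,y)\wedge a_{c'}(y).$$
We write $\uplus$ for conjunction on disjoint sets of variables. Let $c^t_j$ be the value of counter $j$ after step $t$ of the machine. Define $K_0=\emptyset$ and
$$K_n=\biguplus_{1\le t\le\theta_n}\ \biguplus_{j\le k}\Big(L_{c_j^{t-1},\,c_j^{t-1}}\uplus K_{\max(c_j^{t-1},\,c_j^t)}\Big)\ \uplus\ \biguplus_{j\le k}a_{c_j^{\theta_n}} .$$
All indices on the right are below $\sqrt n$, so the recursion is well founded. For $c\ne c'$, let
$$W_{c,c'}=L_{c,c'}\uplus K_{\max(c,c')}.$$

We need two properties of $K_n$. First, $K_{n+1}$ contains a copy of $K_n$, because the final trees of $K_n$ occur in the links of step $\theta_n+1$.

Second, $K_n$ has polynomially many atoms. Indeed, $a_c$ has at most $\theta_c$ edges, so for some constant $e$ and all $n\ge2$,
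$$1+|K_n|\le n^e\big(1+\max_{c<\sqrt n}|K_c|\big).$$
By induction, $1+|K_n|\le(1+|K_1|)\,n^{2e}$.

**Lemma 5.4.** *Every $W_{c,c'}$ is an expansion of $\mathit{Goal}$. Every expansion of $\mathit{Goal}$ contains a copy of some $W_{c,c'}$ among its atoms.*

*Proof.* Let $o$ be one of the five relations. Call a CQ *honest* for $o$ if it has the form
$$a_c(x)\uplus a_{c'}(y)\uplus K_{\max(c,c')}\qquad\text{with }(c,c')\in o.$$
We prove that every honest CQ is an expansion of $o(x,y)$, and that every expansion of $o(x,y)$ is honest or contains some $W_{c,c'}$. The lemma then follows from the case $o=\mathit{Less}$. Both claims are immediate for $\mathit{Zero}$.

For the other relations, unfold $o(x,y)$ but leave the calls in place. By inspection of the rules, the results correspond exactly to the following choices:

- a sequence of transitions that starts in $q_0$, has matching consecutive states, and prints $w'_1\#\cdots w'_n\#$, where $n\ge1$, each $w'_i$ is nonempty and balanced, and the last transition prints $\#$;
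- a pair $(c,c')\in o$ with $\max(c,c')=n$.

The result contains the tree of $w'_c$ at $x$ and the tree of $w'_{c'}$ at $y$, with index zero read as $Z$. Its other atoms are $Z(u^0_j)$ for each counter $j$, and
$$\mathit{Link}(u_j^{t-1},z_j^t)\wedge o_j^t(z_j^t,u_j^t)$$
for each step $t$ and counter $j$. Here $o^t_j$ is the operation of the $t$-th transition on counter $j$.

For the first claim, use induction on $n$. Choose the actual run of the machine through step $\theta_n$. Expand each call honestly for the pair $(c_j^{t-1},c_j^t)$, whose entries are below $n$. The result is the required honest CQ.

For the second claim, use induction on the size of the unfolding. If the expansion of some call contains a $W_{c,c'}$, we are done. Otherwise all calls are honest. Each variable $u_j^t$ and $z_j^t$ then carries exactly one $a_b$, and we call $b$ its index. There are two cases.

*Some atom $\mathit{Link}(u_j^{t-1},z_j^t)$ joins indices $b\ne b'$.* This gives a copy of $L_{b,b'}$. The larger index is positive, so its tree comes from a call. That call also supplies a disjoint copy of some $K_{n'}$ with $n'\ge\max(b,b')$. Together these contain $W_{b,b'}$.

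*All these atoms join equal indices.* Then the transitions and the indices of the $u^t_j$ form a run from the initial configuration. By determinism, this is the actual run through step $\theta_n$. Hence $w'_i=w_i$ for all $i\le n$, and the expansion is honest. ∎

We view $W_{c,c'}$ as a pattern by treating its variables as values.

**Lemma 5.5.** *Each $W_{c,c'}$ is a minimal pattern, and the program is unbounded over $\mathbb A$.*

*Proof.* We first show that $W_{c,c'}\preceq W_{n,n'}$ implies $(c,c')=(n,n')$. No fact is repeated in $W_{n,n'}$, so the witnessing map is injective on facts. It sends the link of $L_{c,c'}$ to the link of a component $L_{b,b'}$, where either $b=b'$ or $(b,b')=(n,n')$.

If $c=0$, the atom $Z$ forces $b=0$. If $c\ge1$, the map sends $a_c$ into $a_b$, root to root and injectively on edges. Hence $b\ge1$ and $a_c\sqsubseteq a_b$, which gives $b=c$. Likewise $b'=c'$. Since $c\ne c'$, we conclude that $(c,c')=(n,n')$.

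Every pattern is an image of an expansion, so by Lemma 5.4 it is absorbed by some $W_{c,c'}$. If a pattern $B$ absorbs $W_{n,n'}$, it follows that $W_{n,n'}\preceq B\preceq W_{n,n'}$. The two then have the same size and the same number of elements, so $W_{n,n'}$ is minimal.

It also follows that a pattern absorbs at most one of the infinitely many $W_{n,n'}$. By Proposition 4.1, the program is unbounded. ∎

### 5.3 Circuits for the Program

**Proposition 5.6.** *On inputs with $m\ge2$ facts, the program has circuits over $\mathbb A$ of size $m^{O(1)}$ and depth $O(\eta\log m)$. Here $\eta$ is the greatest height among $a_1,\dots,a_M$, for some $M=m^{O(1)}$.*

*Proof.* Let $M$ be the number of possible IDB facts over the active domain of $I$. For a CQ $Q$, let $p(Q)$ be the sum of the monomials of all its valuations in $I$. We claim that, over $\mathbb A$,
$$p^I_\Pi(\mathit{Goal})\ \equiv\bigoplus_{c\ne c',\ \ c,c'\le M}p(L_{c,c'})\otimes p(K_{\max(c,c')}).\tag{2}$$

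By Lemma 5.4, every monomial on the right comes from a proof tree. Conversely, take a minimal monomial on the left. It is divisible by an image of some $W_{c,c'}$, and so equals that image. Let $n=\max(c,c')$.

The image of the unfolding of $W_{c,c'}$ is a proof tree with this monomial. One of its branches contains $n$ facts of $\mathit{Skip}$, $\mathit{Last}$ or $\mathit{Any}$, corresponding to the first $0,\dots,n-1$ words. A $\mathit{Tree}_r$-subtree, which has at least one leaf, branches off between any two of them. If two of these facts were equal, cutting out the part between them would give a proper divisor of the monomial. So they are distinct, and $n\le M$. This proves (2).

To evaluate $a_c$ for $1\le c\le M$, use a gate $g(u,v)$ for each node $u$ of $a_c$ and each value $v$:
$$g(u,v)=\bigotimes_{\text{edges }u\xrightarrow{\ell}u'}\ \ \bigoplus_{E_\ell(v,v')\in I}E_\ell(v,v')\otimes g(u',v').$$
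All sums and products have polynomially many terms, so each level of the tree costs depth $O(\log m)$.

One further sum gives each $p(a_c)$ and each $p(L_{c,c'})$. Each $p(K_n)$ with $n\le M$ is a product of polynomially many of these. These steps and the sum in (2) add depth $O(\log m)$, and the total size is polynomial. ∎

*Proof of Theorem 5.1.* Let $\Pi^*$ be the program for the antichain of Proposition 5.2. It is unbounded by Lemma 5.5. For large $m$ we have $\lfloor\log M\rfloor+1\le m$, so $\eta\le h(m)+4$ in Proposition 5.6. ∎

**Remark 5.7.** The program $\Pi^*$ is bounded over the Boolean semiring. The trees $a_1$ and $a_2$ differ only in the sizes of nonempty stars, so they are homomorphically equivalent. Some counter takes the value $1$, since otherwise the output would be eventually periodic. Thus $K_n$ contains $L_{1,1}$ and $K_2$ for all large $n$. So $W_{1,2}$ maps homomorphically into all but finitely many $W_{c,c'}$.

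## 6 Lower Bounds for General Datalog

We now show that no unbounded program does better than $\Pi^*$.

**Theorem 6.1.** *If a program $\Pi$ with safe rules is unbounded over $\mathbb A$, then $D_\Pi(m)=\Omega(h(m)\log m)$. The bound holds for all sufficiently large $m$.*

### 6.1 Lower Bounds from Tree-Depth

The *tree-depth* $\mathrm{td}(C)$ of a pattern is the least height of a tree whose non-root nodes are the free elements of $C$, such that the free elements of each fact lie on one branch.

The next proof adapts the exchange argument for monotone arithmetic formulas [15, 17]. Minimality of the pattern keeps absorption from interfering with it.

**Lemma 6.2.** *Let $m$ be sufficiently large, depending on $\Pi$, and let $C$ be a minimal pattern with $|C|\le\sqrt{\log m}$. Then*
$$D_\Pi(m)\ge \frac{\mathrm{td}(C)\log m}{4\rho}.$$

*Proof.* Let $C=(e_1\cdots e_s,\tau)$ have the set $V$ of free elements, and put $n=\lfloor(m/s)^{1/\rho}\rfloor$. For $\phi:V\to\{1,\dots,n\}$, obtain $e_i^\phi$ from $e_i$ by replacing each $v\in V$ with $(v,\phi(v))$. Call $C^\phi=e_1^\phi\cdots e_s^\phi$ a *copy*. Let $I$ consist of the facts of all copies, so that $|I|\le sn^\rho\le m$. Let $\pi$ be the projection $(v,a)\mapsto v$, which fixes the pinned elements.

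Take a circuit of depth $\Delta$ for $p^I_\Pi(\tau)$, and unfold it into a formula.

*Copies.* Let $\nu$ be the monomial of a proof tree of $\tau$ over $I$, and suppose that $\pi(\nu)$ divides $e_1\cdots e_s$. By minimality of $C$, we have $\pi(\nu)=e_1\cdots e_s$, and $\pi$ is a bijection on elements. So $\nu$ is a copy. This has two consequences.

- Every copy is a minimal monomial of $p^I_\Pi(\tau)$, so the formula produces it.
- Every produced monomial is divisible by the monomial of a proof tree. So a produced monomial with projection $e_1\cdots e_s$ is a copy.

*Signatures.* For each $\phi$, fix a parse tree that produces $C^\phi$. Number its non-constant leaves so that leaf $i$ carries $e_i^\phi$. For $v\in V$, let $\mathrm{top}(v)$ be the lowest common ancestor of the leaves $i$ such that $v$ occurs in $e_i$. Let $V_i$ be the set of those $v$ whose top lies on the path from the root to leaf $i$.

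Order $V$ by the ancestor relation between tops, ordering elements with equal tops linearly. This makes $V$ a forest. Each $V_i$ is a chain that contains the free elements of $e_i$, and every chain lies in some $V_i$. We can therefore choose $i$ with $|V_i|\ge\mathrm{td}(C)$.

The *signature* of $\phi$ records the position of leaf $i$ in the formula. For each $j\le s$, it also records the depth of the lowest common ancestor of leaves $i$ and $j$. There are at most $2^\Delta(\Delta+1)^s$ signatures.

The recorded depths partition $\{1,\dots,s\}$ into groups, the deepest of which is $\{i\}$. Every other group lies in one subtree that hangs off the path to leaf $i$ at a $\otimes$-gate. Hence each $v\in V_i$ occurs in $e_i$ or in facts of two different groups.

*Exchange.* Let $\psi$ have the same signature as $\phi$. Then $e_i^\phi=e_i^\psi$, so the two maps agree on the free elements of $e_i$.

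Suppose next that $v$ occurs both inside and outside a group $J\ne\{i\}$. In the parse tree for $\phi$, replace the subtree holding $J$ by the corresponding subtree for $\psi$. The new parse tree produces
$$\prod_{j\in J}e_j^\psi\ \prod_{j\notin J}e_j^\phi .$$
This monomial projects to $e_1\cdots e_s$, so it is a copy. Therefore $\phi(v)=\psi(v)$.

Thus $\phi$ and $\psi$ agree on $V_i$. At most $n^{|V|-\mathrm{td}(C)}$ maps share a signature, which gives
$$\Delta+s\log(\Delta+1)\ge\mathrm{td}(C)\log n .$$

We may assume that $\mathrm{td}(C)\ge1$ and $\Delta\le\mathrm{td}(C)\log m$, since otherwise there is nothing to prove. Then $\Delta\le\rho\log^2m$. For large $m$, this gives $s\log(\Delta+1)\le(\log m)/(4\rho)$, while $\log n\ge(\log m)/(2\rho)$. The bound follows. ∎

### 6.2 Lower Bounds for Unbounded Programs

It remains to find a minimal pattern of large tree-depth that is not too large. For this we encode patterns as unlabeled trees.

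**Lemma 6.3.** *Let $d\ge1$. To each pattern $C$ with $\mathrm{td}(C)\le d$ and each $j\in\{0,1,2,3\}$, one can assign an unlabeled tree $t(C,j)$ of height $d+3$ and size polynomial in $d+|C|$, such that $t(B,j)\sqsubseteq t(C,j')$ implies $j=j'$ and $B\preceq C$.*

*Proof.* Fix a tree that witnesses $\mathrm{td}(C)\le d$. Name a free element by its depth in this tree, a constant of $\Pi$ by itself, and any other pinned element by its first position in the target fact.

The *description* of a fact is its predicate together with the names of its arguments. For the target fact, we also include $j$. Number the possible descriptions $1,\dots,N$, where $N$ is polynomial in $d$.

Represent description $\ell$ by a gadget: a root whose two children have $\ell$ and $2N+1-\ell$ leaves. The gadgets have equal size and are pairwise non-isomorphic, so none embeds in another.

For each occurrence of a fact in $C$, and for the target fact, attach a fresh path to its deepest free element, or to the root if it has none. Let the path end at depth $d+1$, and place the gadget of the fact there. The result is $t(C,j)$.

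An embedding of $t(B,j)$ in $t(C,j')$ preserves depth, so it maps gadgets injectively to gadgets with the same description. Hence $j=j'$, and matching pinned elements by name sends one target fact to the other.

A free argument with name $r$ is the ancestor at depth $r$ of the gadget of its fact. The embedding therefore sends it to the corresponding argument of the image fact. The resulting map on elements witnesses $B\preceq C$. ∎

*Proof of Theorem 6.1.* We construct minimal patterns $C_1,C_2,\dots$ such that none absorbs a later one and $|C_i|\le\mathrm{tow}(d_0+4i)$, for a large constant $d_0$.

Start with any minimal pattern. Given $C_1,\dots,C_i$, Proposition 4.1 and Lemma 4.2 yield a pattern of size at most $\mathrm{tow}(d_0+4i+4)$ that none of them absorbs. Let $C_{i+1}$ be a minimal pattern that absorbs it. By transitivity, no earlier pattern absorbs $C_{i+1}$.

Let $m$ be large and put $d=h(m)-7$. By Proposition 3.1, $d$ is large too, and in particular $d\ge d_0$. Suppose that $C_1,\dots,C_r$ all have tree-depth at most $d$. By Lemma 6.3, the sequence
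$$t(C_1,0),\dots,t(C_1,3),\ t(C_2,0),\ \dots,\ t(C_r,3)$$
is bad. The tree $t(C_i,j)$ has position at least $4i-3$ and size at most $\mathrm{tow}(d+4i+1)$. So this is a $(d+4)$-sequence, and $4r\le H(d+4)$.

Consequently, some $C_i$ with $4i\le H(d+4)+4$ has tree-depth greater than $d$. Its size is at most $s=\mathrm{tow}(d+H(d+4)+4)$. By Proposition 3.1 and the choice of $d$,
$$2^{s^2}\le\mathrm{tow}(d+H(d+4)+6)\le H(d+6)<m .$$
Lemma 6.2 now gives $D_\Pi(m)\ge(h(m)-7)\log m/(4\rho)$. ∎

### 6.3 Consequences for Depth and Formula Size

Theorems 5.1 and 6.1 give $D_{\Pi^*}(m)=\Theta(h(m)\log m)$. The same construction realizes other slow rates.

**Corollary 6.4.** *Let $g$ be a nondecreasing function with positive integer values, such that $g(n)$ is computable in space $O(\log n)$, $h(n)=O(g(n))$, and $g(2^n)=O(g(n))$. Then some program $\Pi$ has $D_\Pi(m)=\Theta(g(m)\log m)$.*

*Proof.* The last condition implies $g(n)=O(\log n)$. Replace each tree $a_n$ of Proposition 5.2 by $[a_n,b_n]$, where $b_n$ is the complete binary tree of height $g(n)$. This is a printable antichain with heights $O(g(n))$, so Proposition 5.6 gives the upper bound.

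The minimal pattern $W_{0,n}$ has size polynomial in $n$. It contains $b_n$, so its tree-depth is at least $g(n)$. Apply Lemma 6.2 with $n=\lceil\log\log m\rceil$, for which $g(n)=\Omega(g(m))$. ∎

By Theorem 3.2 and Proposition 3.3, the corollary applies to the inverse Ackermann function. We turn finally to formulas.

**Theorem 6.5.** *A program with safe rules has polynomial-size formulas over $\mathbb A$ if and only if it is bounded over $\mathbb A$. The "only if" direction is not provable in PA.*

*Proof.* Bounded programs have depth $O(\log m)$ [9]. Unbounded programs do not, by Theorem 6.1. The equivalence follows from Section 2.3.

The statement is arithmetical. Boundedness is expressed by divisibility between monomials of finite proof trees. The function $S_\Pi$ is primitive recursive, by exhaustive search over inputs and formulas.

PA proves that $\Pi^*$ is unbounded. Indeed, the proof above uses only Proposition 4.1, Proposition 5.2 without its height bound, and Lemmas 5.3–5.5. These arguments are inductions over finite objects built by primitive recursion. None of them uses the finiteness of $H(d)$. In particular, the list in Proposition 5.2 is infinite whether or not it ever leaves a given $d$.

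If PA proved the "only if" direction, it would therefore prove
$$\forall k\ \exists m\ge2:\quad S_{\Pi^*}(m)>m^k .$$
The least witness $m(k)$ would then be a provably total computable function.

By Theorem 5.1, there is an integer $c$ with $S_{\Pi^*}(m)\le m^{c\,h(m)}$ for all $m\ge2$. Thus $h(m(2cd))>2d$, and Proposition 3.3 gives
$$m(2cd)>H(2d)\ge G(d)\qquad\text{for all }d\ge1 .$$
This contradicts Theorem 3.2. ∎

## 7 Related Work

***Circuits for Datalog provenance.*** Deutch, Milo, Roy and Tannen [7] gave polynomial-size circuits over $\mathbb A$. The closest work to ours is that of Fan, Koutris and Roy [9]. Their $\Omega(\log^2m)$ bounds cover unbounded chain programs and, over $\otimes$-idempotent absorptive semirings, unbounded connected linear monadic programs. The proofs reduce from the connectivity bound of Karchmer and Wigderson [13]. Theorem 5.1 shows that such a bound cannot extend to all unbounded programs over all absorptive semirings.

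***Boundedness.*** Ajtai and Gurevich [1] proved that, in the Boolean semantics, a Datalog query is bounded exactly when it is first-order definable. Simulating a machine while letting faulty simulations trigger the target is a technique from undecidability proofs for boundedness [10]. Our construction adds two features: the counters are stored in trees that the same machine printed earlier, and the witness of a fault embeds with multiplicities.

***Tree-depth and formula size.*** Rossman [16] connected formula lower bounds with the tree-depth of minimal models of homomorphism-closed queries. Komarath, Pandey and Rahul [15] showed that tree-depth determines the monotone arithmetic formula size of homomorphism polynomials. Lemma 6.2 is a version of these ideas for $\mathbb A$. The new question here is how slowly tree-depth can grow among the minimal patterns of one program.

***Bad sequences and independence.*** Ding [8] proved that graphs with no long path are well-quasi-ordered, and Lemma 6.3 uses the same principle. Size-controlled bad sequences of trees, and padding to slow them down, come from Friedman's finite forms of Kruskal's theorem [18]. Balasubramanian and Schmidt [2] bound the length of controlled bad sequences of trees of fixed height. Ben-David and Halevi [3] related very slowly growing exponents to the unprovability of lower bounds. We know of no earlier connection between these sequences and provenance circuits.

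## 8 Conclusion

Over the free absorptive semiring, unbounded recursion costs at least a factor $h(m)$ over logarithmic depth, and for some program it costs no more. Peano arithmetic cannot prove that it always costs more than a constant factor.

Our program is nonlinear, and its unboundedness depends on counting how often a fact is used. This leaves the exact threshold undetermined for linear programs over $\mathbb A$, and for general programs over the tropical semiring. We have also compared $H$ with Goodstein's function in one direction only. It would be useful to locate $H$ precisely in the fast-growing hierarchy.
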